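# Finite Average Condition Numbers via Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The condition number of a CP factorization measures how far its rank-one terms move when the tensor is perturbed. For Gaussian factors, its expectation is infinite when the tensor has two slices. Breiding and Vannieuwenhoven conjectured that with three or more slices it is finite up to some critical rank. We prove this conjecture in every format and determine the critical rank up to a universal constant factor. When all dimensions grow, the critical rank is asymptotic to the bound given by counting parameters, and when one dimension is large enough we find it exactly. The proof treats the slices as independent random projections, an idea of Kuleshov, Chaganty and Liang, and extends it to ranks at which the slices cannot be simultaneously diagonalized.

## 1 Introduction

Consider a random tensor of the form

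$$T=\sum_{i=1}^k a_i\otimes b_i\otimes c_i\in\mathbb R^{d_1\times d_2\times d_3},\qquad d_1\ge d_2\ge d_3,\tag{1}$$

where all factors $a_i,b_i,c_i$ are independent standard Gaussian vectors. We ask whether the condition number $\kappa$ of this factorization has a finite expectation. Such tensors are the usual test inputs for factorization algorithms. If $\mathbb E\kappa=\infty$, then first-order error bounds averaged over many trials are dominated by rare instances.

Breiding and Vannieuwenhoven [3] proved that $\mathbb E\kappa=\infty$ when $d_3=2$ and $k\ge2$. They conjectured that for $d_3\ge3$ the expectation is finite for all ranks up to some $k^\star$ with

$$2\le k^\star\le\bar k:=\frac{d_1d_2d_3}{d_1+d_2+d_3-2}.$$

Above $\bar k$ there are more parameters than tensor entries, and $\kappa$ is always infinite. The difficulty is that an expectation depends on arbitrarily rare events. High-probability bounds do not control it. Neither does the codimension of the set of ill-posed inputs, because $1/\kappa$ may vanish there to high order.

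We prove the conjecture with $k^\star$ at least a universal constant times $\bar k$, and with $k^\star/\bar k\to1$ as $d_3\to\infty$. Our starting point is the observation of Kuleshov, Chaganty and Liang [1] that several random projections of a tensor, used jointly, compensate for each other's small eigengaps. The slices of (1) are such projections. At low rank this explains the difference between two slices and three. At high rank we show that a few additional slices turn almost sure finiteness of $\kappa$ into finiteness of its moments.

**Notation.** Let $[k]=\{1,\dots,k\}$, and let $A,B,C$ have columns $a_i,b_i,c_i$. Tensors and matrices carry the Euclidean norm. We write $\sigma(X)=\min_{\|v\|=1}\|Xv\|$, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The Khatri–Rao product $X\odot Y$ has columns $x_i\otimes y_i$. The matrix $P_X$ projects onto the orthogonal complement of the column span of $X$. The contraction of a tensor $E$ with a vector $v$ in the first mode is $E(v,I,I)$.

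The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on the dimensions, the rank and fixed exponents. We ignore events of probability zero. From Section 3 on, $d_3\ge3$.

## 2 Background

This section defines the condition number, reviews what is known about its distribution, and recalls the role of random projections.

### 2.1 The condition number

The tangent space to the rank-one tensors at the $i$-th term of (1) is

$$\mathcal T_i=\mathbb R^{d_1}\otimes b_i\otimes c_i+a_i\otimes\mathbb R^{d_2}\otimes c_i+a_i\otimes b_i\otimes\mathbb R^{d_3}.$$

It has dimension $d_1+d_2+d_3-2$. By [2, Theorem 1.1], the condition number is given by

$$\frac1\kappa=\min\Big\{\Big\|\sum_it_i\Big\|:\ t_i\in\mathcal T_i,\ \sum_i\|t_i\|^2=1\Big\},\tag{2}$$

and we take this as the definition. Thus $\kappa\ge1$, with equality for $k=1$. It depends only on the directions of the factors, and deleting a term cannot increase it. We let $k^\star$ be the largest rank at which $\mathbb E\kappa<\infty$.

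A format $(d_1,d_2,d_3)$ is *nondefective at rank $k$* if the $\mathcal T_i$ are linearly independent for some choice of nonzero factors. Equivalently, $\kappa<\infty$ almost surely.

### 2.2 Average-case results

| Source | Range | Conclusion |
|---|---|---|
| [3, Corollary 1.1] | $k\ge2$, $d_3\ge2$ | $\mathbb E\kappa^p=\infty$ for $p\ge d_3-1$ |
| [3, Conjecture 1.2] | $d_3\ge3$ | $k^\star\ge2$ (conjectured) |
| Theorem 2 | $2\le k\le d_2-d_3+2$ | $\mathbb E\kappa^p<\infty$ iff $p<d_3-1$ |
| Theorem 3 | $k\le\max(d_1-1,d_2)$ | $\mathbb E\kappa<\infty$ iff $k\le(d_2-1)(d_3-1)$ |
| Theorem 5 | $k\le(1-O(\sqrt{p/d_3}))\,\bar k$ | $\mathbb E\kappa^p<\infty$ |

*Table 1: Moments of the condition number for Gaussian factors. The last three rows assume $d_3\ge3$.*

The closest earlier work is [3], which supports the conjecture with numerical experiments and computer algebra. Beltrán, Breiding and Vannieuwenhoven [4] gave lower bounds on the tail of $\kappa$ and showed that algorithms based on two slices are unstable. In [5] they studied a different distribution, with a Gaussian density on the tensor itself, and found an infinite expectation in most cases. For the model (1), we know of no earlier proof of finiteness at any rank $k\ge2$.

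Nondefectivity has a long history [8–11], but it says nothing about moments. Smoothed analysis [12] bounds $\sigma(X\odot Y)$ with high probability, whereas we need its behavior in the extreme tail.

### 2.3 Simultaneous diagonalization of random projections

The method of [1] projects a tensor along several random vectors and simultaneously diagonalizes the resulting matrices. Its analysis uses perturbation formulas of Cardoso [7] and Afsari [6], in which the first-order error splits into equations indexed by pairs of components. The denominator for a pair is a sum over the projections. It is small only if all of the independent projections fail to separate that pair. A second stage of the method projects along the inverse factors, which isolates the components one at a time. We use both ideas.

## 3 Average conditioning via random projections

Let $g_1,\dots,g_{d_3}\in\mathbb R^k$ be the rows of $C$. The $l$-th slice of $T$ is $A\operatorname{diag}(g_l)B^\top$. This is the projection of $\sum_ia_i\otimes b_i\otimes e_i$ along $g_l$, and the $g_l$ are independent Gaussian vectors. The pair $i,j$ is separated by these projections to the extent measured by

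$$\min_{\xi^2+\xi'^2=1}\Big(\sum_{l=1}^{d_3}(\xi g_{li}+\xi'g_{lj})^2\Big)^{1/2}.$$

This quantity is below $t$ with probability of order $t^{d_3-1}$, so its reciprocal is integrable exactly when $d_3\ge3$. Our task is to show that the other sources of ill-conditioning are integrable too. The outcome is as follows.

**Theorem 1 (Critical rank).** *There is an absolute constant $K$ such that, for all $d_1\ge d_2\ge d_3\ge3$,*

$$\max\Big\{d_2,\ \Big\lfloor\Big(1-\frac K{\sqrt{d_3}}\Big)\bar k\Big\rfloor\Big\}\le k^\star\le\min\big\{\bar k,\ (d_2-1)(d_3-1)\big\}.$$

*If $d_1>(d_2-1)(d_3-1)$, then $k^\star=(d_2-1)(d_3-1)$. For $d\times d\times d$ tensors, $k^\star=d^2/3+O(d)$.*

Theorem 1 follows from Theorem 3 and the case $p=1$ of Theorem 5. The bound $k^\star\ge d_2\ge3$ proves the conjecture. Since $d_2\ge\bar k/d_3$, the two lower bounds together show that $k^\star/\bar k$ is bounded below by a universal positive constant.

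We keep track of tails with the following device. Let $\Omega$ be the event that all the Gaussian factor vectors have norm at most one. The *index* of a random variable $Z\ge0$ is

$$\iota(Z)=\sup\{p\ge0:\ \mathbb E[Z^{-p}\mathbf 1_\Omega]<\infty\}.$$

Equivalently, it is the supremum of the $p$ for which $\mathbb P(Z<t,\Omega)\lesssim t^p$. Directions of Gaussian vectors are independent of their lengths, so $\mathbb E\kappa^p<\infty$ whenever $p<\iota(1/\kappa)$. We use four elementary rules.

- **(I1)** The index of a finite minimum is at least the smallest of the indices.
- **(I2)** $1/\iota(ZZ')\le1/\iota(Z)+1/\iota(Z')$, by Hölder's inequality.
- **(I3)** If $Z$ and $Z'$ depend on disjoint sets of factor vectors, then $\iota(ZZ')\ge\min\{\iota(Z),\iota(Z')\}$.
- **(I4)** An $n\times r$ Gaussian matrix $X$ with $n\ge r$ has $\iota(\sigma(X))\ge n-r+1$.

The last rule follows from the standard inequality

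$$\sigma(X)^{-2}\le\sum_i\operatorname{dist}\big(x_i,\operatorname{span}\{x_j:j\ne i\}\big)^{-2}.\tag{3}$$

## 4 Perturbation analysis for undercomplete factorizations

We first take $2\le k\le d_1$, so that $A$ has a left inverse. Proofs are in Appendix A.

For $j\in[k]$, let $H_j$ be the matrix with columns $P_{b_j}b_i\otimes P_{c_j}c_i$ for $i\ne j$. Set $h(B,C)=\min_j\sigma(H_j)$. Projecting along the inverse factors gives a deterministic bound. It is an infinitesimal counterpart of the uniqueness arguments for one factor matrix of full column rank [15].

**Lemma 1.** *If $2\le k\le d_1$, then on $\Omega$ we have $1/\kappa\gtrsim\sigma(A)\,h(B,C)$.*

**Tall factor matrices.** When $A$ and $B$ have enough rows, the separation of pairs determines the tail. The lower bound of [3] is then sharp.

**Theorem 2 (Exact range of moments).** *If $2\le k\le d_2-d_3+2$, then $\mathbb E\kappa^p<\infty$ if and only if $p<d_3-1$.*

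**Nearly square factor matrices.** The columns of $H_j$ lie in a space of dimension $(d_2-1)(d_3-1)$. We show that one spare dimension already makes $1/\sigma(H_j)$ integrable. The case $k=d_1=d_2$ needs a further argument, because $1/\sigma(A)$ then has infinite mean.

**Theorem 3 (Exact range of ranks).** *If $k>(d_2-1)(d_3-1)$, then $\mathbb E\kappa=\infty$, whatever the value of $d_1$. If $k\le(d_2-1)(d_3-1)$ and $k\le\max(d_1-1,d_2)$, then $\mathbb E\kappa^p<\infty$ for some $p>1$.*

## 5 Perturbation analysis for overcomplete factorizations

When $k>d_1$, no factor matrix has a left inverse and the slices have no common diagonal form. They are still independent projections. Proofs for this section are in Appendices B and C.

**Additional projections.** The main technical result converts nondefectivity into a moment bound.

**Theorem 4 (Moments from additional projections).** *Let $d_2\ge10$ and $1\le L<d_3$. Suppose that the format $(d_1,d_2,d_3-L)$ is nondefective at rank $k$. Then, in the format $(d_1,d_2,d_3)$,*

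$$\mathbb E\kappa^p<\infty\qquad\text{for all }p<\frac{L\,d_2}{8000\,d_1}.$$

For $d_1=d_2$, a fixed number of additional slices therefore gives a finite mean, at any rank and in any dimension.

The proof has three steps. First, a determinant estimate shows that the first $d_3-L$ slices control all perturbations outside a subspace of dimension $O(Ld_2)$. Second, perturbations concentrated on about $d_2/10$ components still satisfy equations indexed by pairs, so the argument of [1] applies to them. Third, a perturbation spread over more components is missed by one new projection only with a probability that is a high power of $t$. The last $L$ projections can then handle a whole net of the exceptional subspace. The division into concentrated and spread vectors is borrowed from the invertibility theory of random matrices [13].

**Ranks near the parameter count.** To apply Theorem 4, we need nondefectivity uniformly over formats. Write $\rho(d_1,d_2,m)=d_1d_2m/(d_1+d_2+m)$.

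**Lemma 2.** *If $d_1\ge d_2\ge m$ and $k\le(1-60/m)\rho(d_1,d_2,m)$, then $(d_1,d_2,m)$ is nondefective at rank $k$.*

Results of this kind go back to Strassen [8] and Lickteig [9]. Our proof combines the splitting method of [10] with the stationarity argument of [11].

**Theorem 5 (Moments near the parameter count).** *Let $K=2\cdot10^5$, let $p\ge1$, and put*

$$\varepsilon=\min\Big\{\frac{p\,d_1}{d_2d_3},\ \sqrt{\frac p{d_3}}\Big\}.$$

*If $k\le(1-K\varepsilon)\bar k$, then $\mathbb E\kappa^p<\infty$.*

For a fixed $\alpha<1$, large $d_3$ and $2\le k\le\alpha\bar k$, the moments of $\kappa$ are thus finite up to an order proportional to $d_3$. By [3], this is optimal up to a constant factor.

## 6 Discussion

Independence of the slices accounts for the change in average conditioning between two slices and three. It remains effective almost up to the parameter count, far beyond the ranks at which simultaneous diagonalization is available.

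Our results establish finiteness, and they do not estimate the size of $\mathbb E\kappa$. The constants in Section 5 are large and unoptimized, so the useful statements for small $d_3$ are those of Section 4. The exact value of $k^\star$ remains open in general. For example, for $d\times d\times3$ tensors we obtain only $d\le k^\star<3d/2$.

## A Proofs for undercomplete factorizations

**Setup.** Let $\mathcal W_j=b_j\otimes\mathbb R^{d_3}+\mathbb R^{d_2}\otimes c_j$. This is the kernel of $P_{b_j}\otimes P_{c_j}$. Every $t_i\in\mathcal T_i$ can be written as

$$t_i=x_i\otimes b_i\otimes c_i+a_i\otimes w_i,\qquad w_i\in\mathcal W_i,\tag{4}$$

and multiples of $a_i\otimes b_i\otimes c_i$ can be moved between the two terms. Given $b_j$ and $c_j$, the matrix $H_j$ is, in orthonormal coordinates, the Khatri–Rao product of independent Gaussian matrices of sizes $(d_2-1)\times(k-1)$ and $(d_3-1)\times(k-1)$. On $\Omega$, their columns have norm at most one.

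### A.1 Projections along inverse factors

*Proof of Lemma 1.* Let $v_1,\dots,v_k$ be the rows of the pseudoinverse of $A$. Then $v_j^\top a_i=\mathbf 1\{i=j\}$ and $\|v_j\|\le1/\sigma(A)$. Choose the representation (4) with $v_i^\top x_i=0$. Let $E=\sum_it_i$ and $h=h(B,C)$, and note that $h,\sigma(A)\le1$ on $\Omega$. We have

$$E(v_j,I,I)=w_j+\sum_{i\ne j}(v_j^\top x_i)\,b_i\otimes c_i.\tag{5}$$

Applying $P_{b_j}\otimes P_{c_j}$ removes $w_j$ and gives $|v_j^\top x_i|\le\|E\|/(\sigma(A)h)$ for $i\ne j$. Substituting into (5) gives $\|w_j\|\lesssim\|E\|/(\sigma(A)h)$.

Now let $v$ be a unit vector orthogonal to the columns of $A$. Then $E(v,I,I)=\sum_i(v^\top x_i)\,b_i\otimes c_i$. Applying $P_{b_j}\otimes P_{c_j}$ with any $j\ne i$ gives $|v^\top x_i|\le\|E\|/h$. Since $x_i=\sum_j(v_j^\top x_i)a_j+P_Ax_i$, we conclude that

$$\|t_i\|\le\|x_i\|+\|w_i\|\lesssim\frac{\|E\|}{\sigma(A)h}.\qquad∎$$

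*Proof of Theorem 2.* For any $X,Y$ and $v$, summing over the rows of $Y$ gives

$$\|(X\odot Y)v\|^2=\sum_l\Big\|\sum_iY_{li}v_ix_i\Big\|^2\ge\sigma(X)^2\sum_iv_i^2\|y_i\|^2.$$

Together with Lemma 1, this yields

$$1/\kappa\gtrsim\sigma(A)\cdot\min_j\sigma\big((P_{b_j}b_i)_{i\ne j}\big)\cdot\min_{i\ne j}\|P_{c_j}c_i\|.$$

The three factors depend on $A$, $B$ and $C$ respectively. By (I1) and (I4), their indices are at least $d_1-k+1$, $d_2-k+1$ and $d_3-1$. Each of these is at least $d_3-1$, so (I3) gives $\iota(1/\kappa)\ge d_3-1$. The converse is [3, Corollary 1.1], stated in Table 1. ∎

### A.2 The range of ranks

*Proof of Theorem 3.* The case $k=1$ is trivial, so let $k\ge2$.

*Case 1: $k>(d_2-1)(d_3-1)$.* Given scalars $y_2,\dots,y_k$, set $t_i=y_i\,a_1\otimes b_i\otimes c_i\in\mathcal T_i$ for $i\ge2$. The matrix $\sum_{i\ge2}y_i\,b_i\otimes c_i$ differs from $H_1y$ by an element of $\mathcal W_1$. Hence some $t_1\in\mathcal T_1$ gives $\sum_it_i=a_1\otimes H_1y$.

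Fix $y_2=1$ and minimize $\|H_1y\|$ over the other coefficients. Rank-one matrices span the space of all matrices, so generic ones are independent until they fill it. The other $k-2$ columns of $H_1$ therefore span a subspace of codimension at most one in $b_1^\perp\otimes c_1^\perp$. The minimum is thus $|\ell(b_2)|$, where $\ell$ is a linear functional, possibly zero, determined by the other factors. By (2),

$$\kappa\ge\|b_2\|\|c_2\|/|\ell(b_2)|.$$

The right side has infinite expectation over $b_2$.

In the remaining cases $k\le(d_2-1)(d_3-1)$. Since $d_2-1\ge d_3-1\ge2$, Lemma 11(b) and (I1) give $\iota(h(B,C))>1$.

*Case 2: $k\le d_1-1$.* By (I4), $\iota(\sigma(A))\ge2$. Lemma 1 and (I3) give $\iota(1/\kappa)>1$.

*Case 3: $k=d_1=d_2$.* Lemma 1 also holds with $A$ and $B$ exchanged. The geometric mean of the two bounds is

$$\kappa\lesssim\big(\sigma(A)h(A,C)\big)^{-1/2}\big(\sigma(B)h(B,C)\big)^{-1/2}.$$

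Take all expectations conditionally on $\Omega$, under which $A,B,C$ remain independent. Given $C$, the two factors on the right are independent and identically distributed.

Choose $1<q_0<\iota(h(A,C))$, and then $0<q_1<1$ with $1/q_0+1/q_1<2$. Define $p$ by $2/p=1/q_0+1/q_1$, so that $1<p<q_0$. Hölder's inequality, applied conditionally on $C$, gives

$$\mathbb E[\kappa^p\mid C]\lesssim\big(\mathbb E\,\sigma(A)^{-q_1}\big)^{p/q_1}\big(\mathbb E[h(A,C)^{-q_0}\mid C]\big)^{p/q_0}.$$

The first factor is finite by (I4). The second has finite mean by Jensen's inequality, because $p/q_0<1$. ∎

## B Proofs for overcomplete factorizations

**Setup.** Until Section B.4, assume the hypotheses of Theorem 4 and $k\ge2$. Put

$$m=d_3-L,\qquad s=\lfloor d_2/10\rfloor\ge d_2/20.$$

Nondefectivity gives $k(d_1+d_2+m-2)\le d_1d_2m$, and hence $k\le d_1d_2/2$. Define

$$\mathcal U_i=\{x\otimes b_i+a_i\otimes y:\ x\perp a_i,\ y\perp b_i\}.$$

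Let $\mathcal U$ be the space of tuples $u=(u_1,\dots,u_k)$ with $u_i\in\mathcal U_i$, normed by $\|u\|^2=\sum_i\|u_i\|^2$. For $S\subseteq[k]$, the tuple $u_S$ keeps the blocks in $S$ and sets the others to zero. Let $\Pi=P_{A\odot B}$, and set

$$M(g)u=\sum_ig_i\,\Pi u_i\quad(g\in\mathbb R^k),\qquad Mu=\big(M(g_l)u\big)_{l\le d_3},\qquad\tau=\sigma(M).$$

The map $M(g)$ describes what one projection sees of a perturbation of $A$ and $B$.

Finally, let $\delta$ be the minimum of $1$ and all the numbers

$$\sigma(A_S),\qquad\sigma(B_S),\qquad\sigma\big((P_{A_S}a_i\otimes P_{B_S}b_i)_{i\notin S}\big),\qquad|S|\le s.$$

Here $A_S$ and $B_S$ are column submatrices, and matrices without columns are omitted. Taking $S=\emptyset$ shows that $\delta\le\sigma(A\odot B)$.

**Lemma 3 (Reduction to projections).** *We have $\iota(\delta)\ge s$. On $\Omega$, $1/\kappa\gtrsim\tau\delta$.*

*Proof.* By (I4), $\sigma(A_S)$ and $\sigma(B_S)$ have index at least $d_2-s+1\ge s$. Given $A_S$ and $B_S$, the third matrix is a Gaussian Khatri–Rao product with at most $k$ columns. Its dimensions satisfy

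$$(d_1-|S|)(d_2-|S|)-k\ge0.31\,d_1d_2\ge s(d_1+d_2).$$

Lemma 11(a) and (I1) give the first claim.

For the second, write $t_i=u_i\otimes c_i+a_i\otimes b_i\otimes z_i$ with $u_i\in\mathcal U_i$. The $l$-th slice of $E=\sum_it_i$ is

$$E_l=\sum_ig_{li}u_i+\sum_iz_{il}\,a_i\otimes b_i.$$

Thus $\Pi E_l=M(g_l)u$, so $\|u\|\le\|E\|/\tau$. The same equation gives $\|z\|\lesssim(\|E\|+\|u\|)/\delta$. On $\Omega$ we have $\tau\lesssim1$ and $\|t_i\|\le\|u_i\|+\|z_i\|$, which proves the claim. ∎

### B.1 Equations indexed by pairs

In this subsection $A$ and $B$ are fixed, with columns of norm at most one. We recover the pairwise structure used in [1, 6] on every small set of components.

**Lemma 4 (Pairwise forms).** *Let $u\in\mathcal U$, $|S|\le s$ and $i\in S$. There is a linear form $\ell_i(g)=\xi g_i+\xi'g_j$, with $j=j(i)\ne i$, such that*

$$|\xi|\gtrsim\|u_i\|\qquad\text{and}\qquad\|M(g)u_S\|\gtrsim\delta^3|\ell_i(g)|\quad\text{for all }g\in\mathbb R^k.$$

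*Proof.* Let $W=\sum_{j\in S}g_ju_j$, so that $\Pi W=M(g)u_S$. Write $W=\Pi W+\sum_{j\le k}\lambda_j\,a_j\otimes b_j$. The map $P_{A_S}\otimes P_{B_S}$ annihilates $W$ and the terms with $j\in S$. Hence $\|(\lambda_j)_{j\notin S}\|\le\|\Pi W\|/\delta$, and

$$\Big\|W-\sum_{j\in S}\lambda_j\,a_j\otimes b_j\Big\|\lesssim\|\Pi W\|/\delta.\tag{6}$$

Extend $(a_j)_{j\in S}$ to a basis of $\mathbb R^{d_1}$ by an orthonormal basis of its orthogonal complement. Do the same for $(b_j)_{j\in S}$, and expand matrices in the product basis. Each coefficient is at most $\delta^{-2}$ times the norm of the matrix. Call the positions of $a_j\otimes b_j$, $j\in S$, diagonal. By (6), every off-diagonal coefficient of $W$ has absolute value $\lesssim\delta^{-3}\|\Pi W\|$.

The coefficients of $u_i$ lie in the row of $a_i$ and the column of $b_i$. Since $u_i\perp a_i\otimes b_i$, deleting its diagonal coefficient cannot decrease its norm. So some off-diagonal coefficient $\xi$ of $u_i$ has $|\xi|\gtrsim\|u_i\|$. At most one other $u_j$ with $j\in S$ contributes to that position. Let $\ell_i(g)$ be the coefficient of $W$ there. If no other block contributes, take $\xi'=0$ and any $j\ne i$. ∎

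Let $\gamma=\min_{i\ne j}\sigma([c_i\ c_j])$ be the smallest separation of a pair, as in Section 3. By (I1) and (I4), $\iota(\gamma)\ge d_3-1$.

**Lemma 5 (Concentrated and spread perturbations).** *Let $u\in\mathcal U$.*

*(a) If $|S|\le s$, then $\|Mu_S\|\gtrsim\delta^3\gamma\|u_S\|$.*

*(b) If at least $s$ blocks of $u$ have norm at least $\theta>0$, then for $g\sim N(0,I_k)$ and $\eta>0$,*

$$\mathbb P(\|M(g)u\|\le\eta)\lesssim\big(\eta/(\delta^3\theta)\big)^{s/3}.$$

*Proof.* (a) For each $i\in S$, summing Lemma 4 over the projections gives

$$\|Mu_S\|^2\gtrsim\delta^6\sum_l\ell_i(g_l)^2=\delta^6\|\xi c_i+\xi'c_j\|^2\gtrsim\delta^6\gamma^2\|u_i\|^2.$$

(b) We may assume $\eta\le\delta^3\theta$. Let $S$ index $s$ of the large blocks. Join $i\in S$ to $j(i)$ whenever $j(i)\in S$. Every subgraph has at most as many edges as vertices, so the graph is 3-colorable. It therefore has an independent set $S'$ with $|S'|\ge s/3$.

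If $g$ is supported on $S'$, then $M(g)u=M(g)u_S$, and $|\ell_i(g)|\gtrsim\theta|g_i|$ for every $i\in S'$. Hence $\|M(g)u\|\gtrsim\delta^3\theta\|g\|$ for such $g$.

Now condition on the coordinates of a Gaussian $g$ outside $S'$. By linearity, the event in question confines the remaining coordinates to a set of diameter $\lesssim\eta/(\delta^3\theta)$ in $\mathbb R^{S'}$. Their density is bounded, which proves the claim. ∎

### B.2 The initial projections

Let $M'u=(M(g_l)u)_{l\le m}$ and $D=\lfloor Ls/12\rfloor$. Let $\mathcal V\subseteq\mathcal U$ be spanned by right singular vectors for the $D$ smallest singular values of $M'$, and let $\nu$ be the next singular value. If $\dim\mathcal U\le D$, take $\mathcal V=\mathcal U$ and $\nu=1$. In either case,

$$\operatorname{dist}(u,\mathcal V)\le\|M'u\|/\nu.\tag{7}$$

**Lemma 6 (Few small singular values).** *We have $\iota(\nu)\ge(D+1)/(d_1+d_2)\ge Ls/(24d_1)$.*

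*Proof.* Assume $\dim\mathcal U>D$. Let $c_i'$ consist of the first $m$ coordinates of $c_i$, and consider the Jacobian

$$J(x,y,z)=\sum_i\big(x_i\otimes b_i\otimes c_i'+a_i\otimes y_i\otimes c_i'+a_i\otimes b_i\otimes z_i\big).$$

It has $N+2k$ columns, where $N=k(d_1+d_2+m-2)$. By nondefectivity, some $N\times N$ minor $F$ is a nonzero polynomial in the factor entries. Each such entry occurs in at most $d_1+d_2$ columns of $J$, with degree one in each. Lemma 9 gives $\iota(|F|)\ge1/(d_1+d_2)$.

Work on $\Omega$. There is a subspace of $\mathcal U$ of dimension $D+1$ on which $\|M'u\|\le\nu\|u\|$. For $u$ in this subspace, write $u_i=x_i\otimes b_i+a_i\otimes y_i$ with $x_i\perp a_i$ and $y_i\perp b_i$. Then $\|u\|\le\|(x,y)\|$. Choose $z$, linearly in $u$, to cancel the component of each slice in the span of the $a_i\otimes b_i$. This gives

$$\|J(x,y,z)\|=\|M'u\|\le\nu\|(x,y)\|.$$

The kernel of $J$ contains the $2k$-dimensional space of vectors $(\alpha_ia_i,\ \beta_ib_i,\ -(\alpha_i+\beta_i)c_i')_{i\le k}$. Adding such a vector does not change the components orthogonal to $a_i$ and $b_i$. We obtain a subspace of dimension $2k+D+1$ on which $\|Jv\|\le\nu\|v\|$. Thus $\sigma_{N-D}(J)\le\nu$, and

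$$|F|\le\sigma_1(J)\cdots\sigma_N(J)\lesssim\nu^{D+1}.$$

Hence $\iota(\nu)\ge(D+1)\,\iota(|F|)$. ∎

### B.3 The additional projections

*Proof of Theorem 4.* For small $t>0$, consider the event

$$\mathcal E_t=\Omega\cap\{\tau<t\}\cap\{\delta,\gamma,\nu\ge t^{1/16}\}.$$

Condition on $A$, $B$ and $g_1,\dots,g_m$. This fixes $\delta$, $\nu$ and $\mathcal V$. We may assume that $\delta,\nu\ge t^{1/16}$ and that the columns of $A$ and $B$ have norm at most one. Fix a $t$-net $\mathcal N$ of the unit ball of $\mathcal V$, with $|\mathcal N|\lesssim t^{-D}$.

On $\mathcal E_t$ there is a unit vector $u$ with $\|Mu\|<t$. Let $S$ index its $\min(s,k)$ largest blocks, so that $\|u_S\|\gtrsim1$. Since $M$ is bounded on $\Omega$, Lemma 5(a) gives

$$t^{1/4}\le\delta^3\gamma\lesssim\|Mu_S\|\lesssim t+\|u-u_S\|.$$

For small $t$, some block outside $S$ therefore has norm $\gtrsim t^{1/4}$. Hence $|S|=s$, and all blocks in $S$ have norm $\gtrsim t^{1/4}$.

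By (7), some $u'\in\mathcal N$ satisfies $\|u-u'\|\le2t^{15/16}$. For small $t$, it has two properties:

1. at least $s$ of its blocks have norm $\gtrsim t^{1/4}$;
2. $\|M(g_l)u'\|\lesssim t^{15/16}$ for every $l>m$.

Fix a net point with the first property. By Lemma 5(b), one new projection satisfies the inequality in the second property with probability

$$\lesssim\big(t^{15/16-3/16-1/4}\big)^{s/3}=t^{s/6}.$$

The last $L$ projections are independent of each other and of the net. A union bound gives

$$\mathbb P(\mathcal E_t)\lesssim t^{-D}\,t^{Ls/6}\le t^{Ls/12}.$$

We now add the probabilities that $\delta$, $\gamma$ or $\nu$ is below $t^{1/16}$. By Lemmas 3 and 6,

$$\iota(\tau)\ge\min\Big\{\frac{Ls}{12},\ \frac s{16},\ \frac{d_3-1}{16},\ \frac{Ls}{384\,d_1}\Big\}=\frac{Ls}{384\,d_1}.$$

The equality uses $L\le d_3-1\le d_1$ and $s\le d_1$. Finally, Lemma 3 and (I2) give

$$\iota(1/\kappa)\ge\Big(\frac{384\,d_1}{Ls}+\frac1s\Big)^{-1}\ge\frac{Ls}{385\,d_1}\ge\frac{Ld_2}{8000\,d_1}.\qquad∎$$

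### B.4 Arbitrary formats

Theorem 4 weakens when $d_1$ is much larger than $d_2$. In that case we discard some rows of $A$.

**Lemma 7 (Discarding rows).** *Let $a_i'$ consist of the first $d_1'$ coordinates of $a_i$. Let $\kappa'$ be the condition number of $\sum_ia_i'\otimes b_i\otimes c_i$, and let $\mu=\min_i\|a_i'\|$. On $\Omega$, $\kappa\lesssim\kappa'^2/\mu$.*

*Proof.* Use (4) with $w_i\perp b_i\otimes c_i$, and let $E=\sum_it_i$. The restriction of $t_i$ to the first $d_1'$ rows is tangent at $a_i'\otimes b_i\otimes c_i$ and has norm at least $\mu\|w_i\|$. Hence $\|w_i\|\le\kappa'\|E\|/\mu$, and so

$$\Big\|\sum_ix_i\otimes b_i\otimes c_i\Big\|\lesssim\kappa'\|E\|/\mu.$$

For each $q\in[d_1]$, apply (2) in the smaller format to the tangent vectors $x_{iq}\,e_1\otimes b_i\otimes c_i$. Summing over $q$ gives

$$\sum_i\|x_i\otimes b_i\otimes c_i\|^2\le\kappa'^2\Big\|\sum_ix_i\otimes b_i\otimes c_i\Big\|^2.$$

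Both terms of (4) thus have norm $\lesssim\kappa'^2\|E\|/\mu$. ∎

*Proof of Theorem 5.* The statement is empty unless $\varepsilon<1/K$. In that case $1/d_3\le p/d_3\le\varepsilon$, and in particular $d_2\ge10$. Set

$$d_1'=\min\big\{d_1,\ \lceil d_2\sqrt{d_3/p}\,\rceil\big\},\qquad L=\lceil25000\,p\,d_1'/d_2\rceil,\qquad m=d_3-L.$$

Then $d_1'\ge d_2$ and $pd_1'/(d_2d_3)\le2\varepsilon$. Hence $L/d_3\le10^5\varepsilon<1/2$ and $60/m\le120\varepsilon$.

If $d_1'<d_1$, then $\varepsilon=\sqrt{p/d_3}\ge d_2/d_1'$, which gives $\rho(d_1',d_2,d_3)\ge(1-2\varepsilon)d_2d_3$. In all cases we therefore have

$$\rho(d_1',d_2,d_3)\ge(1-2\varepsilon)\rho(d_1,d_2,d_3)\ge(1-2\varepsilon)(1-\varepsilon)\bar k.$$

Since $\rho(d_1',d_2,m)\ge(m/d_3)\rho(d_1',d_2,d_3)$, it follows that

$$(1-60/m)\rho(d_1',d_2,m)\ge\big(1-(10^5+123)\varepsilon\big)\bar k\ge k.$$

By Lemma 2, $(d_1',d_2,m)$ is nondefective at rank $k$. Theorem 4 gives $\iota(1/\kappa')>3p$. Also $\iota(\mu)\ge d_1'>3p$. Lemma 7 and (I2) now give $\iota(1/\kappa)>p$. ∎

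## C Proofs of auxiliary lemmas

We prove Lemma 2, starting with a version of the stationarity argument of [11]. In $V=\mathbb R^{m_1}\otimes\mathbb R^{m_2}\otimes\mathbb R^{m_3}$, a triple $(a,b,c)$ defines three types of subspace: the tangent space at $a\otimes b\otimes c$, the space $\mathbb R^{m_1}\otimes b\otimes c$, and the space $a\otimes\mathbb R^{m_2}\otimes c$. Put $n=m_1+m_2+m_3$. Each type has dimension at most $n$, and the three dimensions sum to at most $2n$.

**Lemma 8 (Independence within a block).** *Subspaces of these types, built from independent Gaussian triples, are almost surely linearly independent if their dimensions sum to at most $\dim V-2n^2$.*

*Proof.* All dimensions below are determined by ranks of polynomial matrices, so they are almost surely constant. Suppose that one subspace $E$ meets the sum $W_0$ of the others nontrivially. Obtain $W_{j+1}$ from $W_j$ by adding a fresh subspace of each type. The numbers $\dim(E\cap W_j)$ are nondecreasing and lie in $[1,n]$. Hence $E\cap W_j=E\cap W_{j+1}$ for some $j<n$.

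Replace any one summand of $W_j$ by the fresh subspace of the same type. The resulting sum lies in $W_{j+1}$, and its intersection with $E$ has the same dimension as $E\cap W_j$. That intersection therefore equals $E\cap W_j$.

Resampling the summands one at a time shows that $E\cap W_j$ is almost surely contained in an independent copy $\widetilde W$ of $W_j$. By Fubini's theorem, some fixed nonzero vector lies in $\widetilde W$ almost surely. The vectors with this property form a subspace invariant under $O(m_1)\times O(m_2)\times O(m_3)$. This group acts irreducibly on $V$, so $\widetilde W=V$. But $\dim\widetilde W\le\dim V-2n^2+2nj<\dim V$, a contradiction. ∎

*Proof of Lemma 2.* We may assume $m>60$. Divide $[d_1]$ into $Q_1=\lfloor d_1/m\rfloor$ groups whose sizes differ by at most one. Divide $[d_2]$ into $Q_2=\lfloor d_2/m\rfloor$ groups in the same way. This splits the tensor space into blocks of size $m_1\times m_2\times m$, where

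$$m\le m_i\le2m,\qquad m_i\ge(1-1/m)\,d_i/Q_i\qquad(i=1,2).$$

Assign the $k$ components to the $Q_1\times Q_2$ array of blocks, with at most $k/(Q_1Q_2)+1$ in each block, $k/Q_1+1$ in each row and $k/Q_2+1$ in each column. Such a rounding of the uniform assignment exists by integrality of network flows. For each component, take $a_i$ and $b_i$ Gaussian on the coordinates of its block and zero elsewhere. Take $c_i$ Gaussian in $\mathbb R^m$.

Each $\mathcal T_i$ is now a direct sum of subspaces of individual blocks. It contributes a tangent space to its own block, a space $\mathbb R^{m_1}\otimes b_i\otimes c_i$ to every other block in its column, and a space $a_i\otimes\mathbb R^{m_2}\otimes c_i$ to every other block in its row.

The subspaces in one block come from distinct components. Their dimensions sum to at most

$$\frac{m_1k}{Q_2}+\frac{m_2k}{Q_1}+\frac{mk}{Q_1Q_2}+5m.$$

As a fraction of $m_1m_2m$, this is at most

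$$(1-1/m)^{-2}\,\frac k{\rho(d_1,d_2,m)}+\frac5{m^2}\le1-\frac{55}m+\frac5{m^2}\le1-\frac{50}m.$$

Since $2(m_1+m_2+m)^2\le(50/m)\,m_1m_2m$, Lemma 8 applies in every block. The $\mathcal T_i$ are therefore independent for this choice of factors. ∎

## D Small-ball inequalities

All variables in this appendix are independent standard Gaussians. The first lemma is standard.

**Lemma 9 (Bounded degree in each variable).** *If a nonzero polynomial $F$ has degree at most $n$ in each variable, then $\mathbb E|F|^{-p}<\infty$ for $0<p<1/n$.*

*Proof.* Factor $F$ in its last variable $t$ as $F_0\prod_{i\le n'}(t-z_i)$. Here $n'\le n$, the $z_i$ are complex, and $F_0$ is a nonzero polynomial in the other variables. By Hölder's inequality,

$$\mathbb E_t\prod_i|t-z_i|^{-p}\le\sup_{z\in\mathbb C}\mathbb E_t|t-z|^{-pn'}<\infty.$$

Apply induction to $F_0$. ∎

For $n=1$, this stops just short of the first moment. The next lemma crosses that boundary. It is related to the theorem that irreducible square-free polynomials define hypersurfaces with rational singularities [14], but our proof is elementary.

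**Lemma 10 (Coprime multi-affine polynomials).** *Let $f$ be a nonzero vector of real polynomials, each of degree at most one in each variable, with no common nonconstant factor. Then $\mathbb E\|f\|^{-p}<\infty$ for some $p>1$.*

*Proof.* We use induction on the number of variables. With no variables, $f$ is a nonzero constant. Otherwise write $f=u+tv$, where $u$ and $v$ do not involve $t$. The concatenation $w=(u,v)$ satisfies the hypotheses, so $\mathbb E\|w\|^{-q}<\infty$ for some $q>1$. If $v\equiv0$, we are done.

Suppose $v\not\equiv0$. We claim that $u\wedge v\not\equiv0$. Otherwise, write $v=\psi v_0$ with the entries of $v_0$ coprime. Then $u=\varphi v_0$ for a rational function $\varphi$, which must be a polynomial. This makes $\varphi+t\psi$ a nonconstant common factor of $f$, a contradiction.

Let $\sigma_1\ge\sigma_2$ be the singular values of the matrix $[u\ v]$. Then $\sigma_1\ge\|w\|/\sqrt2$ and $\sigma_1\sigma_2=\|u\wedge v\|$. The vector $(1,t)$ has norm at least one, and its angle has a bounded density. For $1<p<2$, it follows that

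$$\mathbb E_t\|u+tv\|^{-p}\lesssim\int_0^\pi(\sigma_1^2\sin^2\theta+\sigma_2^2\cos^2\theta)^{-p/2}\,d\theta\lesssim\sigma_1^{-1}\sigma_2^{1-p}.$$

The right side equals $\sigma_1^{p-2}\|u\wedge v\|^{1-p}$, which is $\lesssim(1+\|w\|^{-1})\|u\wedge v\|^{1-p}$. The first factor lies in $L^q$. By Lemma 9, the second lies in $L^{q/(q-1)}$ when $p$ is close enough to $1$. Hölder's inequality completes the induction. ∎

**Lemma 11 (Khatri–Rao products).** *Let $X\in\mathbb R^{n_1\times r}$ and $Y\in\mathbb R^{n_2\times r}$ be independent Gaussian matrices.*

*(a) If $j\ge1$ is an integer and $n_1n_2-r\ge j(n_1+n_2)$, then $\iota(\sigma(X\odot Y))\ge j$.*

*(b) If $n_1,n_2\ge2$ and $r<n_1n_2$, then $\iota(\sigma(X\odot Y))>1$.*

*Proof.* (a) By (3), it suffices to bound the distance $\Delta$ from one column $x\otimes y$ to the span of the others. Condition on the others. Their orthogonal complement has dimension $z\ge j(n_1+n_2)$. Let $G$ be a standard Gaussian matrix in that complement. The Gaussian characteristic function gives

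$$\mathbb P(\Delta\le t)\lesssim\mathbb E\,e^{-\Delta^2/(2t^2)}=\mathbb E\,e^{\mathrm i\,x^\top Gy/t}=\mathbb E\prod_l\big(1+\sigma_l(G)^2/t^2\big)^{-1/2}\le t^j\,\mathbb E\,\sigma_j(G)^{-j}.$$

We bound the last expectation uniformly over the complement. Matrices of rank less than $j$ and norm at most one are products of bounded factors with $(j-1)(n_1+n_2)$ entries in total. They therefore have an $\eta$-net of size $\lesssim\eta^{-(j-1)(n_1+n_2)}$. The matrix $G/\|G\|$ lies in a given ball of radius $O(\eta)$ with probability $\lesssim\eta^{z-1}$. Hence, for $\eta\le1$,

$$\mathbb P\big(\sigma_j(G/\|G\|)\le\eta\big)\lesssim\eta^{n_1+n_2-1}.$$

Now $j<n_1+n_2-1$, $j<z$, and $\|G\|$ is independent of $G/\|G\|$. So $\mathbb E\,\sigma_j(G)^{-j}\lesssim1$.

(b) Let $f$ be the vector of $r\times r$ minors of $X\odot Y$. It is not identically zero, because rank-one matrices span $\mathbb R^{n_1\times n_2}$. Its norm is the product of the singular values, so $\sigma(X\odot Y)\gtrsim\|f\|$ on $\Omega$. Every minor is linear in each $x_i$ and each $y_i$. By Lemma 10, it remains to show that their greatest common divisor $\varphi$ is constant.

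The polynomial $\varphi$ is homogeneous of degree $0$ or $1$ in each $x_i$. Permuting columns changes $f$ only by a sign, so this degree is the same for all $i$. Suppose it is $1$. Then $f/\varphi$ does not involve $X$. The maximal minors determine the column span, so for generic $Y$ that span is the same for almost all $X$. It then contains $\mathbb R^{n_1}\otimes y_i$ for every $i$, and its dimension is at least $n_1\min(r,n_2)>r$. This is impossible.

Thus $\varphi$ does not involve $X$. By the same argument it does not involve $Y$. ∎
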